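\documentclass[11pt,notitlepage]{article}
\usepackage[left=1.25in,right=1in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\eps}{\varepsilon}

\title{Approximation thresholds for envy-free pricing with separable utilities and few desired items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study revenue-maximising envy-free item pricing with unlimited supply and no costs. Each buyer has an arbitrary valuation $\nu$ on at most $k$ items and may purchase at most $b$ of them. Utilities have the separable form $\nu(S)-g(p_S)$ of Gupte and Zhu, with $g$ continuous, strictly increasing and zero at zero. For all fixed $k\ge2$ and $1\le b\le k$, and every such $g$, we prove that it is NP-hard to exceed the approximation ratio
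\[
\frac{(\beta-1)^{\beta-1}(k-\beta)^{k-\beta}}{k^k},\qquad \beta=\min\left\{b,\frac{k+1}{2}\right\},
\]
by any positive constant. This bound is tight for convex $g$. When $b=k$, it equals $1/8$ for two items and $\Theta(2^{-k}/k)$ for $k$ items, whereas the earlier hardness bounds were $1/4$ and inverse polynomial in $k$. We also classify the functions $g$. For $b\ge2$, and unless $\mathrm{P}=\mathrm{NP}$, a constant ratio is achievable if and only if some constant $C$ satisfies $g(Cp)\ge2g(p)$ for all $p$. The algorithmic statements assume that utilities can be compared in polynomial time.

\medskip\noindent\textbf{Keywords.} Envy-free pricing, Separable utilities, Hardness of approximation
\end{abstract}

\section{Introduction}

A seller with an unlimited supply of $m$ items posts a price for each item that is put on sale. Each of $n$ buyers then receives a bundle that maximises their utility, and the seller wants the largest total payment. This is the envy-free pricing problem of Guruswami et al.~\cite{GHKKKM}. When utility is valuation minus price, a single price for all items gives a logarithmic approximation, even for general valuations \cite{BBM}. Better guarantees are possible when each buyer cares about only $k$ items.

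The dependence on $k$ has been studied for two kinds of buyers. A \emph{single-minded} buyer wants all of their items, and a \emph{unit-demand} buyer wants one of them. For single-minded buyers, Briest and Krysta~\cite{BK} obtained the ratio $\Omega(1/k^2)$. Balcan and Blum~\cite{BB} improved this to $\Omega(1/k)$, and to $1/4$ for $k=2$. For both kinds of buyers, Chalermsook, Laekhanukit and Nanongkai~\cite{CLN} ruled out the ratio $k^{-1+\eps}$ for large constant $k$, unless $\mathrm{NP}=\mathrm{ZPP}$. Building on Khandekar et al.~\cite{KKMS}, Lee~\cite{Lee} proved that $1/4$ is optimal for both kinds when $k=2$. He assumed the Unique Games Conjecture, a proof of which has recently been announced \cite{UG}.

Gupte and Zhu~\cite{GZ} formulate a much broader model. It allows arbitrary valuations, demand sets such as cardinality constraints, and utilities that are nonlinear in the price. Their main nonlinear example is the \emph{separable} utility $\nu(S)-g(p_S)$, where $p_S$ is the total price of the bundle $S$. For unit demand and unlimited supply, they show that several properties of optimal prices survive without linearity. They also classify this case by the number of desired items: it is polynomially solvable with one item per buyer and APX-hard with two.

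We ask how far such a classification extends in the broader model. What is the best approximation ratio when each buyer has an arbitrary valuation on $k$ items and may buy $b$ of them? For which functions $g$ does a bound on $k$ give a constant ratio at all? As far as we know, the only lower bounds available for these questions were those inherited from single-minded and unit-demand buyers.

\subsection{Our Results}

\S\ref{sec:setup} defines the problem, which has unlimited supply, no costs, and fixed integers $k\ge2$ and $1\le b\le k$. With the convention $0^0=1$, put
\begin{equation}\label{eq:theta}
\beta:=\min\left\{b,\frac{k+1}{2}\right\},\qquad
\theta(k,b):=\frac{(\beta-1)^{\beta-1}(k-\beta)^{k-\beta}}{k^k}.
\end{equation}
\S\ref{sec:alg} analyses one approximation algorithm, and \S\ref{sec:tools} prepares the reductions. The two main theorems are in \S\ref{sec:complexity}, where Table~\ref{tab} compares them with earlier bounds.

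Theorem~\ref{thm:threshold} shows that the ratio $\theta(k,b)+\eps$ is NP-hard to achieve, and that $\theta(k,b)-\eps$ is achievable for convex $g$, including the usual case $g(p)=p$. For fixed $b$ we have $\theta(k,b)=\Theta(k^{-b})$, and without a cardinality constraint
\[
\theta(k,k)=\frac{(1-1/k)^{k-1}}{k\,2^{k-1}}.
\]
Buyers who mix complements and substitutes are therefore exponentially harder to price for than single-minded or unit-demand buyers.

Theorem~\ref{thm:dichotomy} treats $b\ge2$ and all continuous, strictly increasing $g$ with $g(0)=0$. If some constant $C$ satisfies $g(Cp)\ge2g(p)$ for all $p$, then the same algorithm has a constant ratio. Otherwise every constant ratio is NP-hard to achieve, already with two desired items. For example, $g(p)=\sqrt p$ is on the first side and $g(p)=\ln(1+p)$ is on the second.

The algorithm needs utilities to be comparable in polynomial time. The lower bounds do not need this, and they do not use Unique Games. Under the Exponential Time Hypothesis they also hold against running time $2^{m^{1-\kappa}}n^{O(1)}$ for every $\kappa>0$ (Corollary~\ref{cor:eth}).

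\section{Problem Setup}\label{sec:setup}

Write $[n]=\{1,\dots,n\}$ for the set of buyers and $M$ for the set of $m$ items. For prices $p$ and a bundle $S\subseteq M$, let $p_S:=\sum_{j\in S}p_j$. Buyer $i$ has a valuation $\nu_i:2^M\to\real_+$ with $\nu_i(\emptyset)=0$. It depends only on a set $R_i$ of at most $k$ \emph{desired} items, meaning that $\nu_i(S)=\nu_i(S\cap R_i)$ for all $S$.

\begin{assumption}[Separable utilities]\label{as:g}
The utility of buyer $i$ for $S$ is $\nu_i(S)-g(p_S)$, where $g:\real_+\to\real_+$ is a fixed continuous, strictly increasing function with $g(0)=0$. The input gives, for each $S\subseteq R_i$, a rational \emph{willingness} $W_{i,S}\ge0$ such that $\nu_i(S)=g(W_{i,S})$.
\end{assumption}

This assumption is in force throughout. The next one is used only for algorithms.

\begin{assumption}[Comparing utilities]\label{as:comp}
For nonnegative rationals $s,s',t,t'$, the inequality $g(s)-g(s')\ge g(t)-g(t')$ can be decided in polynomial time.
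\end{assumption}

It holds for $\ln(1+p)$ and for $p^a$ with a fixed rational $a>0$.

\begin{definition}[Envy-free solution]
A \emph{solution} consists of a set $J\subseteq M$ of listed items, prices $p_j\ge0$ for $j\in J$, and bundles $A_1,\dots,A_n$. Each $A_i$ must maximise the utility of buyer $i$ among the subsets of $J$ with at most $b$ elements, the empty set included. The \emph{revenue} is $\sum_i p_{A_i}$.
\end{definition}

Items outside $J$ are \emph{withdrawn}, and we write $p_j=\infty$ for them. As in \cite{GZ}, the seller chooses the allocation and hence breaks ties. In \cite{GZ} the set $J$ consists of the sold items. This gives the same optimum, because an unsold item can be withdrawn.

\subsection*{Nomenclature}

We denote the revenue maximisation problem by $\EP(g,k,b)$ and its optimal value by $\OPT$. An algorithm has \emph{ratio} $\alpha\le1$ if it always returns a solution with revenue at least $\alpha\,\OPT$. The function $g$ is \emph{superadditive} if $g(s+t)\ge g(s)+g(t)$ for all $s,t\ge0$. Every convex $g$ is superadditive, since $g(0)=0$.

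\begin{definition}[Reverse doubling]
The function $g$ is \emph{reverse doubling} if there is a constant $C>1$ with $g(Cp)\ge2g(p)$ for all $p\ge0$.
\end{definition}

\subsection*{Relation to the general formulation}

The problem $\EP(g,k,b)$ is the case of \cite[\S2]{GZ} with one category, preferred levels equal to zero, unlimited supply, the cardinality constraint $b$, and no costs. Our lower bounds therefore apply to that formulation.

We leave out its fixed costs because they rule out constant ratios for a simple reason, familiar from facility location (cf.~\cite{PASS}). Take a graph without isolated vertices. Make each vertex $v$ an item with fixed cost $\deg(v)-1/2$, and each edge a unit-demand buyer with willingness $1$ for either endpoint. An item is profitable only if all its edges buy it, and then it earns at most $1/2$. The optimal profit is thus half the independence number.

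\section{Approximately Optimal Prices}\label{sec:alg}

Balcan and Blum~\cite{BB} make a random set of items free and price each remaining item separately. We use their idea with a third state, in which an item is withdrawn. Assumption~\ref{as:comp} holds in this section. For $|F|\le b$, let
\[
\bar\nu_i(F):=\max_{S\subseteq F}\nu_i(S).
\]
Let $W_{\max}$ be the largest willingness for a bundle of at most $b$ items. We may assume that it is positive. If we list only that bundle and split the price $W_{\max}$ equally among its items, then its buyer has a nonempty best bundle. Hence $\OPT\ge W_{\max}/b$.

Fix a rational $\eps\in(0,1)$. Let $\Pi$ consist of the numbers $W_{\max}(1-\eps)^s$, $s=0,1,\dots$, that are at least $\eps W_{\max}/(nb^2)$. The algorithm has four steps.
\begin{enumerate}
\item Independently declare each item \emph{priced}, \emph{free} or withdrawn, with probabilities $1/k$, $(\beta-1)/k$ and $(k-\beta)/k$. Free items get price zero.
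\item Call buyer $i$ \emph{isolated at} $j$ if $j$ is the only priced item of $R_i$ and the set $F_i$ of free items in $R_i$ has at most $b-1$ elements.
\item Give each priced item $j$ a price $z\in\Pi$ that maximises
\[
z\cdot\bigl|\{i\text{ isolated at }j:\ \bar\nu_i(F_i\cup\{j\})-\bar\nu_i(F_i)\ge g(z)\}\bigr|.
\]
\item Give each buyer $i$ a most expensive one among their best bundles contained in $R_i$.
\end{enumerate}

Given target prices $\hat p_j\in[0,W_{\max}]$, call a pair $(i,j)$ with $j\in R_i$ \emph{good} if some $F\subseteq R_i\setminus\{j\}$ with $|F|\le b-1$ satisfies $\bar\nu_i(F\cup\{j\})-\bar\nu_i(F)\ge g(\hat p_j)$.

\begin{lemma}\label{lem:alg}
Let $\mathcal G$ be a set of at most $nb$ good pairs. The expected revenue of the algorithm is at least
\[
\theta(k,b)\Bigl((1-\eps)\sum_{(i,j)\in\mathcal G}\hat p_j-\eps\,\OPT\Bigr),
\]
and the same bound is attained in deterministic polynomial time.
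\end{lemma}

\begin{proof}
A buyer counted in step 3 has a best bundle containing $j$, and so pays its price in step 4. The revenue is therefore at least the sum of the maxima in step 3.

Fix a witness $F$ for a pair $(i,j)\in\mathcal G$, and let $a=|F|$. Consider the event that $j$ is priced, $F$ is free and the rest of $R_i$ is withdrawn. Its probability is at least
\[
k^{-k}(\beta-1)^a(k-\beta)^{k-1-a}\ge\theta(k,b).
\]
Indeed, equality holds if $\beta=(k+1)/2$. Otherwise $a\le\beta-1\le k-\beta$, so the left side is smallest at $a=\beta-1$.

Let $\tilde p_j$ be the largest element of $\Pi\cup\{0\}$ not exceeding $\hat p_j$. If $\tilde p_j>0$ and the event occurs, then buyer $i$ is counted for $z=\tilde p_j$. So the expected revenue is at least $\theta(k,b)\sum_{\mathcal G}\tilde p_j$. The claimed bound follows from $\tilde p_j\ge(1-\eps)\hat p_j-\eps W_{\max}/(nb^2)$ and $\OPT\ge W_{\max}/b$.

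This argument needs the states to be only $k$-wise independent, and their probabilities are multiples of $1/(2k)$. The standard construction of $k$-wise independent variables (see \cite{ABI}), applied once for each prime factor of $2k$ counted with multiplicity, gives a sample space of polynomial size. We try all its points.
\end{proof}

To apply the lemma, fix an optimal solution with prices $p$. An undesired item in a best bundle has price zero, so we may assume $A_i\subseteq R_i$. Every sold item has price at most $W_{\max}$, and we give unsold items the target price zero. For $S\subseteq F\subseteq A_i$, envy-freeness gives $\nu_i(A_i)-\nu_i(S)\ge g(p_{A_i})-g(p_S)$. Since $p_S\le p_F$, it follows that
\begin{equation}\label{eq:marginal}
\bar\nu_i(A_i)-\bar\nu_i(F)\ge g(p_{A_i})-g(p_F),\qquad F\subseteq A_i.
\end{equation}

\begin{proposition}\label{prop:convex}
If $g$ is superadditive or $b=1$, then every ratio below $\theta(k,b)$ is achievable in polynomial time.
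\end{proposition}

\begin{proof}
Take $\hat p_j=p_j$ for sold items. For $j\in A_i$, apply \eqref{eq:marginal} with $F=A_i\setminus\{j\}$. Under either hypothesis its right side is at least $g(p_j)$, so $(i,j)$ is good. There are at most $nb$ such pairs, and their target prices sum to $\OPT$. Apply Lemma~\ref{lem:alg} with $\eps$ small.
\end{proof}

Without superadditivity, making the rest of a bundle free can destroy the buyer's willingness to pay for the remaining item. Reverse doubling limits this loss for at least one expensive item.

\begin{proposition}\label{prop:doubling}
Suppose that $g$ is reverse doubling with constant $C$, and let $D=C^{\lceil\log_2(2b)\rceil}$. Then every ratio below $\theta(k,b)/(bCD)$ is achievable in polynomial time.
\end{proposition}

\begin{proof}
Take $\hat p_j=p_j/D$ for sold items. Consider a buyer $i$ with $P:=p_{A_i}>0$. Order $A_i$ by nondecreasing price, and let $F_s$ consist of its first $s$ items. Let $r\ge0$ be the largest index with $p_{F_r}\le P/C$. Then $r<|A_i|$, and \eqref{eq:marginal} gives
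\[
\bar\nu_i(A_i)-\bar\nu_i(F_r)\ge g(P)-g(P/C)\ge g(P)/2.
\]
By telescoping, some $s>r$ satisfies
\[
\bar\nu_i(F_s)-\bar\nu_i(F_{s-1})\ge\frac{g(P)}{2b}\ge g(P/D).
\]
Let $j$ be the $s$-th item. The pair $(i,j)$ is good, because $\hat p_j\le P/D$. Moreover, $p_j\ge p_{F_s}/b>P/(bC)$. We obtain one good pair for each paying buyer, and their target prices sum to at least $\OPT/(bCD)$. Apply Lemma~\ref{lem:alg} with $\eps$ small.
\end{proof}

\section{Markets from Label Cover}\label{sec:tools}

A \emph{label cover} instance consists of a biregular bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling $\lambda:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The \emph{value} of the instance is the largest fraction of edges that one labelling satisfies.

\begin{lemma}[Moshkovitz and Raz~\cite{MR}]\label{lem:lc}
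For every $\delta>0$ there are an alphabet $\Sigma$, an integer $\Delta$, and a polynomial-time reduction from 3SAT to label cover with the following properties. A formula with $N$ clauses gives an instance with $N^{1+o(1)}$ edges, in which every vertex of $V$ has degree $\Delta$. The value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.
\end{lemma}

\begin{proof}
Without the degree bound, this is the theorem of \cite{MR}; see \cite[Theorem~10]{ManR} for the biregular form. We recall the standard degree reduction \cite{MR,DH}. Start with soundness $\delta/2$ and replace each $v\in V$ by $\deg(v)$ copies. Connect the edges at $v$ to these copies by a $\Delta$-regular bipartite expander with normalised second singular value at most $\delta/2$. Each expander edge becomes a new edge, with the left endpoint and the map of the old one. Biregularity and value $1$ are preserved.

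Given a labelling, let $s_\tau$ be the fraction of old edges at $v$ whose left label is mapped to $\tau$. Let $t_\tau$ be the fraction of copies of $v$ labelled $\tau$. By the expander mixing lemma, the satisfied fraction of the new edges at these copies is at most
\[
\sum_\tau\Bigl(s_\tau t_\tau+\frac\delta2\sqrt{s_\tau t_\tau}\Bigr)\le\max_\tau s_\tau+\frac\delta2.
\]
The average of $\max_\tau s_\tau$ over $v$ is at most the old value.
\end{proof}

\subsection{Sites}

Fix $q\ge3$ and call the elements of $\Z_q=\{0,\dots,q-1\}$ \emph{colours}. A \emph{site} is a pair $(v,y)$ with $v\in V$ and $y:\Sigma\to\Z_q$. Let $X$ be the set of sites. This is the index set of the long code \cite{BGS}. A labelling $\lambda$ gives the site $(v,y)$ the colour $y(\lambda(v))$.

For $u\in U$, the distribution $P_u$ on $X$ picks a uniform edge $e=(u,v)$ at $u$ and a uniform $y$, and returns $(v,y)$. For $\sigma\in\Sigma$ and $c\in\Z_q$, the distribution $P_u^{\sigma,c}$ does the same, except that $y$ is uniform subject to $y(\pi_e(\sigma))=c$. For every site $x$, the definitions and biregularity give
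\begin{equation}\label{eq:density}
P_u^{\sigma,c}(x)\le qP_u(x),\qquad \E_uP_u(x)=\frac1{|X|},
\end{equation}
where $u$ is uniform in $U$.

If $\lambda$ satisfies every edge, then a site drawn from $P_u^{\lambda(u),c}$ always has colour $c$. When the value is small, the choice of $\sigma$ and $c$ has almost no effect on the probability of any fixed set. To state this, define
\[
\gamma_u(S):=\max_{\sigma,c}\bigl|P_u^{\sigma,c}(S)-P_u(S)\bigr|,\qquad S\subseteq X.
\]
The proof below is a first-degree version of H\aa stad's decoding argument \cite{Has}.

\begin{lemma}\label{lem:sample}
If the value is at most $\delta$, then $\E_u\gamma_u(S)\le\eta:=q\sqrt{q\delta}$ for every $S\subseteq X$.
\end{lemma}

\begin{proof}
Fix $c$. For $v\in V$ and $\tau\in\Sigma$, let
\[
d_v(\tau):=\Pr_y[(v,y)\in S\mid y(\tau)=c]-\Pr_y[(v,y)\in S].
\]
This is the inner product of $\mathbf 1[(v,y)\in S]$ with $q\mathbf 1[y(\tau)=c]-1$. As $\tau$ varies, the latter functions are orthogonal and have squared norm $q-1$. Bessel's inequality gives $\sum_\tau d_v(\tau)^2\le q$.

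We have $P_u^{\sigma,c}(S)-P_u(S)=\E_{e=(u,v)}\,d_v(\pi_e(\sigma))$, where $e$ is a uniform edge at $u$. Label $u$ by a $\sigma_u$ that maximises the absolute value of this difference. Label $v$ at random, using each $\tau$ with probability at least $d_v(\tau)^2/q$. The expected fraction of satisfied edges is at most $\delta$, so Jensen's inequality gives
\[
\delta\ge\frac1q\,\E_{e=(u,v)\in E}\,d_v(\pi_e(\sigma_u))^2
\ge\frac1q\Bigl(\E_u\max_\sigma\bigl|P_u^{\sigma,c}(S)-P_u(S)\bigr|\Bigr)^2.
\]
Take square roots and sum over the $q$ colours.
\end{proof}

\subsection{Populations of buyers}\label{sec:population}

Both reductions use geometrically spaced willingness values, with numbers of buyers inversely proportional to them. This device is standard in pricing lower bounds \cite{Briest,KKMS,Lee}.

Each reduction has a constant number $T$ of \emph{codes} and describes a random buyer for each code $t\in[T]$. We write $\E_t$ for the corresponding expectation and $W$ for the largest willingness of the buyer. The possible values of $W$ form a fixed finite set of positive rationals. The probabilities of the outcomes have a common denominator that is polynomial in $|E|$. Hence there is a polynomially bounded integer $Q$ such that $Q\Pr[\text{outcome}]/W$ is always an integer. For each code and outcome, the market contains this many copies of the buyer.

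The market is built in polynomial time. Writing $A$ for the bundle of a uniformly chosen copy of the random buyer, we have
\begin{equation}\label{eq:revenue}
\frac{\text{revenue}}{Q}=\sum_{t\in[T]}\E_t\Bigl[\sum_{j\in A}\frac{p_j}{W}\Bigr].
\end{equation}
A best bundle has nonnegative utility, so $p_A\le W$. Removing an item of positive price from $A$ must lower its valuation, since otherwise the utility would increase.

Fix an integer $B\ge2$. A payment $p_j$ with $j\in A$ is \emph{small} if $p_j\le W/B$, and \emph{large} if $W/B<p_j\le W$. Small payments contribute at most $kT/B$ to \eqref{eq:revenue}, and each large payment has $p_j/W\le1$.

\section{Complexity Analysis}\label{sec:complexity}

Table~\ref{tab} sets our bounds beside the earlier ones. Those of \cite{Lee,CLN} concern buyers whose desired items are all complements or all substitutes, and they carry over to $\EP(g,k,b)$ through the unit-demand case. The larger gaps below come from mixing the two kinds of items, and from the shape of $g$.

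\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l|l}
\toprule
Function $g$ & Desired & Bought & Earlier hardness & Threshold\\ \midrule
any & $2$ & $1$ & $1/4$ \cite{Lee} & $1/4$\\
convex & $2$ & $2$ & $1/4$ \cite{Lee} & $1/8$, Theorem~\ref{thm:threshold}\\
convex & $k$ & fixed $b$ & $k^{-1+\eps}$ \cite{CLN} & $\theta(k,b)=\Theta(k^{-b})$, Theorem~\ref{thm:threshold}\\
convex & $k$ & $k$ & $k^{-1+\eps}$ \cite{CLN} & $\theta(k,k)=\Theta(2^{-k}/k)$, Theorem~\ref{thm:threshold}\\
not reverse doubling & $2$ & $2$ & $1/4$ \cite{Lee} & $0$, Theorem~\ref{thm:dichotomy}\\
\bottomrule
\end{tabular}
\caption{The supremum of the polynomial-time ratios for $\EP(g,k,b)$, under Assumptions~\ref{as:g} and~\ref{as:comp} and $\mathrm P\ne\mathrm{NP}$. The earlier bounds use the hypotheses stated in the introduction.}
\label{tab}
\end{table}

\subsection{The exact threshold}

\begin{theorem}\label{thm:threshold}
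Fix $k\ge2$, $1\le b\le k$, $\eps>0$, and a function $g$ as in Assumption~\ref{as:g}.
\begin{enumerate}
\item It is NP-hard to achieve the ratio $\theta(k,b)+\eps$ for $\EP(g,k,b)$. This holds even when each valuation is monotone and takes only one nonzero value, and all willingness values are integers bounded by a constant depending on $k$, $b$ and $\eps$.
\item Suppose that $g$ is superadditive or $b=1$, and that Assumption~\ref{as:comp} holds. Then the ratio $\theta(k,b)-\eps$ is achievable in polynomial time.
\end{enumerate}
\end{theorem}

Following Lee~\cite{Lee}, we arrange the items in layers with separated price ranges, and let the price of an item encode a label. Each of our buyers has a main item, substitutes in cheaper layers, and complements in more expensive layers. To collect a large payment for the main item, the seller must price the substitutes above their own ranges and the complements below theirs. If the label cover has small value, these events behave like independent draws from one distribution on three states.

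The proof needs two lemmas. The first bounds the success probability of such draws.

\begin{lemma}\label{lem:amgm}
Let $a$ be uniform in $\{\lfloor\beta\rfloor-1,\lceil\beta\rceil-1\}$. Then $0\le a\le b-1$, and all $z_0,z_1,z_2\ge0$ with $z_0+z_1+z_2=1$ satisfy
\[
\E_a\bigl[z_1\,z_2^{\,a}\,z_0^{\,k-1-a}\bigr]\le\theta(k,b).
\]
\end{lemma}

\begin{proof}
The range of $a$ follows from $1\le\beta\le b$. If $\beta$ is an integer, the claim is the weighted AM--GM inequality with exponents $1$, $\beta-1$ and $k-\beta$. Otherwise $k$ is even, $\beta=(k+1)/2$, and the left side equals
\[
z_1(z_0z_2)^{k/2-1}\,\frac{z_0+z_2}{2}\le z_1\Bigl(\frac{1-z_1}{2}\Bigr)^{k-1}.
\]
The last expression is largest at $z_1=1/k$, where it equals $\theta(k,b)$.
\end{proof}

The second lemma prevents the seller from treating cheaper and more expensive layers differently. It is a standard martingale argument, as in \cite{FKT}. Related multiscale acyclic constructions appear in \cite{CMM}.

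Fix $h\ge1$. The \emph{layers} are the integers $0,\dots,3^{2h}-1$, written as ternary strings of length $2h$ with the most significant digit first. A \emph{random prefix} $w$ is obtained by choosing $r$ uniformly in $\{0,\dots,h-1\}$ and then $w$ uniformly in $\{0,1,2\}^r$. For a function $f$ on layers, let $f(w)$ be its average over the layers with prefix $w$.

\begin{lemma}\label{lem:layers}
Let $f$ take values in $[0,1]$, let $c\in\{0,1,2\}$, and let $w$ be a random prefix. Then $\E_w|f(wc)-f(w)|\le h^{-1/2}$.
\end{lemma}

\begin{proof}
Let $w_r$ be the prefix of length $r$ of a uniform layer. The sequence $f(w_r)$ is a martingale in $[0,1]$, so $\sum_{r<h}\E\bigl(f(w_{r+1})-f(w_r)\bigr)^2\le1/4$. Given $w_r$, the next digit is $c$ with probability $1/3$. Therefore $\E_w(f(wc)-f(w))^2\le3/(4h)$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

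The second part is Proposition~\ref{prop:convex}. For the first part, take an instance from Lemma~\ref{lem:lc}. The constants $q$, $h$, $\delta$ and $B$ are chosen at the end.

\paragraph{Construction.}
The items are the pairs $(l,x)$ of a layer and a site. Number the edges at each $v\in V$ from $1$ to $\Delta$. Let $T=|\Sigma|^\Delta$, and identify the codes $t\in[T]$ with the $\Delta$-tuples of labels. For an edge $e=(u,v)$, let $t(e)$ be the entry of $t$ at the position that $e$ has at $v$. Thus a code lets $v$ propose a label along each of its edges. The random buyer with code $t$ is drawn as follows.
\begin{enumerate}
\item Independently choose a random prefix $w$, a number $a$ as in Lemma~\ref{lem:amgm}, a uniform edge $e=(u,v)$, and a uniform $y:\Sigma\to\Z_q$. Choose a uniform layer $l$ with prefix $w1$. The \emph{main item} is $(l,(v,y))$.
\item Independently draw $a$ \emph{complements}. Each has a uniform layer with prefix $w2$ and an independent site from $P_u^{t(e),2}$.
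\item Independently draw $k-1-a$ \emph{substitutes}. Each has a uniform layer with prefix $w0$ and an independent site from $P_u^{t(e),0}$.
\item Put $W=B^{lT+t}$. A bundle has valuation $g(W)$ if it contains a substitute, or if it contains the main item and all the complements. Every other bundle has valuation zero.
\end{enumerate}
We call the $k-1$ draws in steps 2 and 3 the \emph{side items}; repetitions among them are allowed. The buyer desires at most $k$ items and can buy the main item together with all complements, because $a+1\le b$. Note that step 1 does not depend on $t$. Form the market as in \S\ref{sec:population}.

\paragraph{Satisfiable formulas.}
Let $\lambda$ satisfy every edge. For $v\in V$, let $t_v$ be the code with $t_v(e)=\lambda(u)$ for every edge $e=(u,v)$ at $v$. Withdraw the item $(l,(v,y))$ if its site has colour $0$, make it free if the colour is $2$, and otherwise give it the price $B^{lT+t_v}$.

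Consider a buyer whose code is $t_v$ and whose main site $(v,y)$ has a colour other than $0$ and $2$. All complements of this buyer are free, all substitutes are withdrawn, and the main item costs $W$. The main item with the complements has utility zero and is a best bundle, so the buyer can be charged $W$. Since step 1 does not depend on the code, \eqref{eq:revenue} gives
\begin{equation}\label{eq:yes}
\OPT/Q\ge1-2/q.
\end{equation}

\paragraph{Unsatisfiable formulas.}
Fix any solution. The intervals $I_{l,t}:=(B^{lT+t-1},B^{lT+t}]$ are pairwise disjoint. A large payment by a buyer with main layer $l$ and code $t$ lies in $I_{l,t}$. Hence each item receives large payments for at most one pair $(l,t)$.

We first bound the large payments for side items. Fix an item $(l',x)$ whose price lies in $I_{l,t}$, and fix $s\in[k-1]$. In the experiment for code $t$, condition on $w$ and $a$. The main layer, the layer of the $s$-th side item and the site of that item are then independent. The main layer is uniform on at least $3^h$ values. By \eqref{eq:density}, the site equals $x$ with probability at most $q/|X|$. So the probability that the main layer is $l$ and the $s$-th side item is $(l',x)$ is at most
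\[
3^{-h}\cdot\frac q{|X|}\cdot\Pr[\text{the $s$-th side item has layer }l'].
\]
This bound does not depend on $(l,t)$. Summing it over $(l',x)$ and $s$ shows that large payments for side items contribute at most $kq3^{-h}$ to \eqref{eq:revenue}.

Next we bound the large payments for main items. For each layer $l$, partition the sites into
\[
\begin{aligned}
X_{0,l}&:=\{x:\ p_{(l,x)}>B^{(l+1)T}\},\\
X_{1,l}&:=\{x:\ B^{lT}<p_{(l,x)}\le B^{(l+1)T}\},\\
X_{2,l}&:=\{x:\ p_{(l,x)}\le B^{lT}\}.
\end{aligned}
\]
We say that $(l,x)$ is in \emph{state} $c$ if $x\in X_{c,l}$. Withdrawn items are in state $0$.

Suppose that a buyer with bundle $A$ makes a large payment for the main item $j$, which lies in layer $l$. Then $j$ is in state $1$. Removing $j$ lowers the valuation of $A$, so $A$ contains every complement and no substitute. This determines the states of all side items.
\begin{itemize}
\item A complement lies in a layer $l'\ge l+1$ and costs at most $W\le B^{(l+1)T}\le B^{l'T}$. It is in state $2$.
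\item A substitute lies in a layer $l'\le l-1$. On its own it has the same valuation as $A$, so its price is at least $p_A>W/B\ge B^{lT}\ge B^{(l'+1)T}$. It is in state $0$.
\end{itemize}

Define $z_{c,u}(l):=P_u(X_{c,l})$, and extend these functions to prefixes by averaging. Fix the outcome of step 1. A large payment for the main item is possible only if that item is in state $1$, and then for only one code $t$. For this code the side items are independent. Each complement is in state $2$ with probability
\[
\operatorname*{avg}_{l'\text{ with prefix }w2}P_u^{t(e),2}(X_{2,l'}).
\]
This differs from $z_{2,u}(w2)$ by at most the average of $\gamma_u(X_{2,l'})$ over the same layers, whatever the value of $t$. The corresponding statement holds for substitutes, with $0$ in place of $2$.

Changing factors of a product within $[0,1]$ changes the product by at most the sum of the absolute changes. Also, $u$ is uniform and independent of $(w,a)$. By Lemma~\ref{lem:sample}, replacing the $k-1$ probabilities above by $z_{2,u}(w2)$ or $z_{0,u}(w0)$ therefore costs at most $k\eta$ in expectation. Given $(u,w,a)$, the main item is in state $1$ with probability $z_{1,u}(w1)$. Hence large payments for main items contribute at most
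\[
\E_{u,w,a}\bigl[z_{1,u}(w1)\,z_{2,u}(w2)^a\,z_{0,u}(w0)^{k-1-a}\bigr]+k\eta
\]
to \eqref{eq:revenue}. For each fixed $u$ and $a$, Lemma~\ref{lem:layers} lets us replace $w0$, $w1$ and $w2$ by $w$, at a total cost of at most $kh^{-1/2}$. Since $z_{0,u}(w)+z_{1,u}(w)+z_{2,u}(w)=1$, Lemma~\ref{lem:amgm} bounds the resulting expectation by $\theta(k,b)$.

Adding the small payments and the two kinds of large payments, we get
\begin{equation}\label{eq:no}
\OPT/Q\le\theta(k,b)+k\bigl(q3^{-h}+h^{-1/2}+\eta+T/B\bigr).
\end{equation}

\paragraph{Choice of constants.}
We may assume $\theta(k,b)+\eps\le1$. First choose $q\ge8/\eps$. Then choose $h$, then $\delta$ (which determines $\eta$ and $T$), and finally $B$, so that each of the four terms in parentheses in \eqref{eq:no} is at most $\eps/(8k)$. For an unsatisfiable formula, every solution has revenue at most $(\theta(k,b)+\eps/2)Q$. For a satisfiable formula, \eqref{eq:yes} shows that an algorithm with ratio $\theta(k,b)+\eps$ earns at least $(\theta(k,b)+3\eps/4)Q$. Such an algorithm therefore decides 3SAT. \qed

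\subsection{A dichotomy for separable utilities}

For $b=1$, Theorem~\ref{thm:threshold} shows that the shape of $g$ has no effect on the threshold. This changes once a buyer may take two items.

\begin{theorem}\label{thm:dichotomy}
Fix $k\ge b\ge2$ and a function $g$ as in Assumption~\ref{as:g}.
\begin{enumerate}
\item If $g$ is not reverse doubling, then for every $\eps>0$ it is NP-hard to achieve the ratio $\eps$ for $\EP(g,k,b)$. This holds even when all valuations are monotone, each buyer desires two items, and the willingness values come from a finite set depending only on $g$ and $\eps$.
\item If $g$ is reverse doubling and Assumption~\ref{as:comp} holds, then a positive constant ratio is achievable in polynomial time.
\end{enumerate}
\end{theorem}

The reduction needs many long, disjoint price ranges over which $g$ grows little. For $K>1$, call a pair $0<\alpha<\rho$ a \emph{$K$-plateau} if
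\begin{equation}\label{eq:plateau}
g(K\rho)-g(\rho)<g(\rho)-g(\alpha).
\end{equation}
Its \emph{range} is the interval $[\alpha,K\rho]$.

\begin{lemma}\label{lem:plateau}
If $g$ is not reverse doubling, then for all $K>1$ and $q$ there are $q$ rational $K$-plateaus with pairwise disjoint ranges.
\end{lemma}

\begin{proof}
It suffices to find plateaus with $\alpha$ arbitrarily large, or plateaus with $\rho$ arbitrarily small. We can then choose disjoint ranges one after another, and make the plateaus rational by continuity.

Suppose that $g$ is bounded, and fix any $\alpha>0$. As $\rho\to\infty$, the left side of \eqref{eq:plateau} tends to zero and the right side tends to $\sup g-g(\alpha)>0$. This settles the bounded case.

Now let $g$ be unbounded. For each integer $s\ge K$ there is a $p>0$ with $g(s^2p)<2g(p)$. One of the choices $\rho_s\in\{p,sp\}$ then satisfies
\[
g(K\rho_s)\le g(s\rho_s)<\sqrt2\,g(\rho_s).
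\]
Since $\sqrt2-1<1/2$, the pair $(\alpha,\rho_s)$ is a $K$-plateau whenever $\alpha>0$ and $g(\alpha)\le g(\rho_s)/2$.

No subsequence of $(\rho_s)$ has a finite positive limit, because along it $g(s\rho_s)$ would be unbounded while $g(\rho_s)$ stayed bounded. So some subsequence tends to infinity or to zero. In the first case, every $\alpha>0$ forms a plateau with a sufficiently large $\rho_s$. In the second case, continuity at zero provides a suitable $\alpha$ for each of the arbitrarily small values $\rho_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

The second part is Proposition~\ref{prop:doubling}. For the first part, we build buyers who want a main item together with a helper, but who take the helper alone when it is too cheap. The seller must then choose one of $q$ price ranges for each helper.

\paragraph{Construction.}
Take an instance from Lemma~\ref{lem:lc}. This time let $T=|\Sigma|$ and identify the codes with the labels. Put $K=B^{qT}$. By Lemma~\ref{lem:plateau}, fix rational $K$-plateaus $(\alpha_c,\rho_c)$, $c\in\Z_q$, with disjoint ranges. They do not depend on the formula.

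The \emph{helpers} are the sites $x\in X$. The \emph{main items} are the triples $(c,l,u)$ with $c,l\in\{0,\dots,q-1\}$ and $u\in U$. The random buyer with code $t$ desires a uniform main item $j=(c,l,u)$ and a helper $x$ drawn from $P_u^{t,c}$. With $W=\rho_cB^{lT+t}$, the valuation is
\[
\nu(\{j\})=0,\qquad\nu(\{x\})=g(\rho_c),\qquad\nu(\{j,x\})=g(W).
\]
Form the market as in \S\ref{sec:population}. We have $\rho_c\le W/B$ and $W\le K\rho_c$. It follows that the intervals $(W/B,W]$ are disjoint for distinct triples $(c,l,t)$.

\paragraph{Satisfiable formulas.}
Let $\lambda$ satisfy every edge. Give each helper of colour $c$ the price $\rho_c$. Give the main item $(c,l,u)$ the price $\rho_cB^{lT+\lambda(u)}-\rho_c$. For a buyer with this main item and with code $\lambda(u)$, the helper costs $\rho_c$ and the pair costs $W$. The pair has utility zero and is a best bundle. By \eqref{eq:revenue}, $\OPT\ge Q$.

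\paragraph{Unsatisfiable formulas.}
Fix any solution. Each buyer pays for at most two items, so small payments contribute at most $2T/B$ to \eqref{eq:revenue}.

A helper $x$ receives large payments for at most one triple $(c,l,t)$. By \eqref{eq:density}, the experiment for code $t$ produces these values of $c$, $l$ and $x$ with probability at most $q^{-2}\cdot q/|X|$. So large payments for helpers contribute at most $1/q$ in total.

Suppose that a buyer makes a large payment for the main item $j=(c,l,u)$. Then the buyer also takes the helper $x$, and $\rho_c<p_j+p_x\le W\le K\rho_c$. If $p_x<\alpha_c$, then \eqref{eq:plateau} gives
\[
g(W)-g(p_j+p_x)<g(K\rho_c)-g(\rho_c)<g(\rho_c)-g(\alpha_c)<g(\rho_c)-g(p_x).
\]
The buyer would then strictly prefer the helper alone, which is impossible. Hence $x$ belongs to
\[
S_c:=\{x\in X:\ \alpha_c\le p_x\le K\rho_c\}.
\]
The sets $S_c$ are pairwise disjoint, and each main item receives large payments for at most one code. By Lemma~\ref{lem:sample}, large payments for main items therefore contribute at most
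\[
\E_{c,u}\max_tP_u^{t,c}(S_c)\le\E_{c,u}P_u(S_c)+\eta\le\frac1q+\eta.
\]

Altogether, $\OPT/Q\le2/q+\eta+2T/B$. Choose $q$, then $\delta$, and then $B$ so that this is less than $\eps$. An algorithm with ratio $\eps$ then decides 3SAT. \qed

\subsection{Nearly exponential running time}

The Exponential Time Hypothesis, together with the sparsification lemma \cite{IPZ}, implies that 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$.

\begin{corollary}\label{cor:eth}
Assume the Exponential Time Hypothesis and fix $\kappa\in(0,1)$. None of the ratios in the first parts of Theorems~\ref{thm:threshold} and~\ref{thm:dichotomy} is achievable in time $2^{m^{1-\kappa}}n^{O(1)}$, even on the restricted markets described there.
\end{corollary}

\begin{proof}
Both reductions produce $m=O(|U|+|V|)\le N^{1+o(1)}$ items and $n=N^{O(1)}$ buyers. Such an algorithm would decide 3SAT in time $2^{o(N)}$.
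\end{proof}

For linear utilities, unit demand and bounded integer valuations, the enumeration of integer prices in \cite[\S5]{GZ} finds an optimal solution in time $2^{O(m)}n^{O(1)}$. Corollary~\ref{cor:eth} with $b=1$ shows that, under the same hypothesis, the exponent cannot be lowered to $m^{1-\kappa}$ once the bound on the valuations is a sufficiently large constant. This remains so if one asks only for the ratio $\theta(k,1)+\eps$.

\end{document}
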